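# The Price of Tracking: Tight Limits for Tuned and Parameter-Free Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many convergence proofs for descent–ascent methods, including the recent proof for orthogonal updates, show that the dual iterate stays near the inner maximizer. We determine what this tracking property costs in stochastic nonconvex–strongly-concave matrix problems with condition number $\lambda$ and rank $r$. Any algorithm that finds an $\epsilon$-stationary point in the nuclear norm within a subexponential budget must accumulate tracking error $\Omega(\lambda^{3/2}\sqrt{r+\lambda}\,\epsilon^{-2})$. A method with orthogonal updates attains this bound up to a logarithm. At fixed rank, tracking raises the optimal query complexity from $\lambda^{3/2}\epsilon^{-3}$ to $\lambda^{2}\epsilon^{-3}$ when it is required on average, and to $\lambda^{5/2}\epsilon^{-3}$ when it is required in mean square or at every query. Under the last requirement, parameter-free methods cannot match tuned ones: knowing only that $\lambda\le\Lambda$ multiplies the optimal error by $\widetilde\Theta(\Lambda^{1/9})$.

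## 1 Introduction

In a nonconvex–strongly-concave (NC–SC) problem, the gradient of the primal function $\Phi(X)=\max_Y f(X,Y)$ depends on the inner maximizer $Y^*(X)$. A practical method replaces this maximizer with a running dual iterate. The resulting bias is at most the smoothness constant $L$ times the *tracking error* $\|Y-Y^*(X)\|_F$. A proof of $\epsilon$-stationarity along these lines therefore needs a tracking error of order $\epsilon/L$.

Zhai et al. [1] take this route for two methods with Muon-type orthogonal updates [2], AdaSGDA and AdaSGDA-VR. Their main theorems bound the average primal gradient, and their Lemmas C.4 and D.3 bound the average tracking error at the same rates. Counted in oracle queries $N$, with the smallest permitted batches, these rates are $N^{-1/5}$ and $N^{-1/4}$. The schedules use no problem constants, and the stated goal is to do as well as tuned methods.

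The known lower bounds [3, 4, 5] constrain only the point that an algorithm returns. They leave the following question open.

> **How accurately can an algorithm follow the inner maximizer while it finds a stationary point, and can it do equally well without knowing the condition number?**

### 1.1 Main Contribution

- We determine the least cumulative tracking error, in the first and second moments, up to logarithms (Theorems 4.5 and 4.6). The lower bound covers arbitrary randomized algorithms and unlimited reuse of samples.

- We show that tracking has a polynomial cost in queries (Corollary 4.7). At fixed rank, no choice of stepsizes, batches or directions lets a tracking method reach the unconstrained optimum $\lambda^{3/2}\epsilon^{-3}$. The cost disappears when $r\gtrsim\lambda^2$.

- We prove a polynomial barrier to parameter-free optimization when tracking is required at every query, and we find its exact exponent, $1/9$ (Theorem 4.8).

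### 1.2 Comparisons with Prior Approaches

Table 1 lists query complexities under mean-square smoothness. The closest lower bounds are those of Zhang, Wu and Yang [3] and of Song and Xu [4]. They concern zero-respecting algorithms in Euclidean geometry, and VR-SPDE [6] matches them for Moreau-envelope stationarity.

**Table 1.** Queries needed for $\epsilon$-stationarity. The tracking tolerance is $\epsilon/L$. Only the dependence on $\epsilon$ is shown for [1].

| Result | Tracking requirement | Queries |
|---|---|---|
| Euclidean bounds [3, 4, 6] | none | $\Theta(\lambda^{3/2}\epsilon^{-3})$ |
| AdaSGDA [1] | mean | $O(\epsilon^{-5})$ |
| AdaSGDA-VR [1] | mean | $O(\epsilon^{-4})$ |
| **This paper** | mean | $\widetilde\Theta\big(\sqrt\lambda\,(r+\lambda\sqrt{r+\lambda})\,\epsilon^{-3}\big)$ |
| **This paper** | mean square, or every query | $\widetilde\Theta\big(\sqrt\lambda\,(r+\lambda^2)\,\epsilon^{-3}\big)$ |

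## 2 Preliminaries

### 2.1 Problem Model

We study $\min_X\max_Y f(X,Y)$, where $f=\mathbb E_\xi F(\cdot\,;\xi)$. Both variables are matrices, and the smaller dimension of $X$ is at most $r$.

A *query* names a point $P=(X,Y)$ and a sample $\xi$, which may be new or previously used. It returns the value and gradient of $F(\cdot\,;\xi)$ at $P$. An algorithm makes $N$ adaptive, possibly randomized queries $(X_i,Y_i)$ and returns a point $\widehat X$. This point is *$\epsilon$-stationary* if $\|\nabla\Phi(\widehat X)\|_*\le\epsilon$. The tracking error of query $i$ is
$$\delta_i=\|Y_i-Y^*(X_i)\|_F .$$

**Notations.** We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and spectral norms. Lengths of paths are measured by $|P-P'|=\|X-X'\|_{\rm op}+\|Y-Y'\|_F$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

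### 2.2 Orthogonal Updates

For a nonzero matrix with reduced singular value decomposition $G=U\Sigma V^\top$, let $\mathrm{Orth}(G)=UV^\top$. We use only that $\|\mathrm{Orth}(G)\|_{\rm op}=1$ and $\langle G,\mathrm{Orth}(G)\rangle=\|G\|_*$.

## 3 Algorithm Development

Replacing $f$ by $\alpha f(\cdot/\beta)$ lets us choose $L$ and the noise level $\sigma$ freely without changing $\lambda$. We describe our method with $L=\sigma=1$. It rests on two ideas.

**Two-Level Gradient Estimates.** The method works in rounds. An expensive gradient estimate is updated only between rounds. Within a round, cheap estimates of gradient differences are added to it. The error of the expensive estimate then acts as a fixed linear tilt of $f$.

**Short Dual Paths.** The map $Y^*$ is $\lambda$-Lipschitz, so a primal displacement $\epsilon$ could move it by $\lambda\epsilon$. Along orthogonal descent, its net displacement per round is only $O(\sqrt\lambda\,\epsilon)$ on average. The expensive estimate pays for this net displacement alone.

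> **Algorithm 1 (OrthoTrack).** Inputs: target $\epsilon$, accuracy $a\le\min\{\epsilon,1\}$, and a bound $\Lambda\ge\lambda$. Set $h=a/(40\Lambda)$ and $S=\lceil\epsilon/h\rceil$. Start at $(X_0,Y_0)$ and repeat the following round.
>
> 1. Let $P$ be the current point. Obtain $g$ with $\|g-\nabla f(P)\|_F\le a$.
> 2. Throughout the round, let $(G_X,G_Y)$ be $g$ plus an estimate of $\nabla f(X,Y)-\nabla f(P)$ with Frobenius error at most $h$.
> 3. For $i=0,\dots,S$:
>    - While $\|G_Y\|_F>3h$, set $Y\leftarrow Y+hG_Y/\|G_Y\|_F$.
>    - If $i=S$, end the round.
>    - If $\|G_X\|_*\le\epsilon$, return $(X,Y)$.
>    - Set $X\leftarrow X-h\,\mathrm{Orth}(G_X)$.

Lemma B.2 supplies both estimates, using queries only at points that the method visits.

## 4 Theoretical Analysis

### 4.1 Technical challenges

- **Cheap probing.** A smooth perturbation must switch on gradually, so an algorithm can study it where it causes almost no error. We overlap independent perturbations, so that studying one exposes the algorithm to its neighbors.
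- **Skipping.** An algorithm may jump over any region that is expensive to track. We attach a clock to a hard chain, and each link can be learned only while the clock lies in that link's window.
- **Hidden curvature.** An untuned algorithm can test the curvature of the inner problem. To defeat such tests, we hide an ill-conditioned direction behind a flat threshold.

### 4.2 Assumptions

The first three assumptions are those of [1], where $\sigma$ is called $\kappa$. We do not impose their additional bound on gradients along the trajectory.

**Assumption 4.1.** For $Z\in\{X,Y\}$,
$$\mathbb E\|\nabla_ZF(P;\xi)-\nabla_ZF(P';\xi)\|_*^2\le L^2\big(\|X-X'\|_{\rm op}^2+\|Y-Y'\|_{\rm op}^2\big).$$

**Assumption 4.2.** Each $f(X,\cdot)$ is $\mu$-strongly concave in the Frobenius norm, where $\mu=L/\lambda$.

**Assumption 4.3.** For $Z\in\{X,Y\}$, the gradient $\nabla_ZF$ is unbiased and $\mathbb E\|\nabla_ZF-\nabla_Zf\|_F^2\le\sigma^2$.

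**Assumption 4.4.** The given starting point satisfies $\Phi(X_0)-\inf\Phi\le\Delta$ and $Y_0=Y^*(X_0)$.

The warm start ensures that tracking errors are not caused by initialization. We write $\mathcal F(\lambda)$ for the class of these instances, over all dimensions allowed by $r$.

### 4.3 Theoretical Results

Two quantities govern the results:
$$K=\frac{\sqrt\lambda\,L\Delta}{\sigma\epsilon},\qquad \tau=\frac{(r+\lambda)\sigma^2}{\epsilon^2}.$$
In the hard instance, about $K$ windows must each receive about $\tau$ queries.

**Theorem 4.5 (Lower bound).** *There are absolute constants $c,\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$, $\epsilon\le c\min\{\sigma/\lambda,L\Delta/\sigma\}$ and $N\le e^{cK}$. Suppose an $N$-query algorithm returns an $\epsilon$-stationary point with probability at least $3/4$ on every instance in $\mathcal F(\lambda)$. Then $N\ge cK\tau$, and on some instance, with probability at least $1/2$,*
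$$\sum_{i=1}^N\delta_i\ge c\,\frac{\lambda^{3/2}\sqrt{r+\lambda}\,\sigma\Delta}{\epsilon^2},\qquad \sum_{i=1}^N\delta_i^2\ge c\,\frac{\lambda^{5/2}\sigma\Delta}{L\epsilon\log N}.$$
*In this instance, the bounds in Assumptions 4.1 and 4.3 hold for every sample.*

**Theorem 4.6 (Upper bound).** *Let $\epsilon\le\lambda^{-6}\min\{\sigma,L\Delta/\sigma\}$, $0<a\le\epsilon/(240\sqrt{r+\lambda})$ and $\zeta\in(0,1)$. Run Algorithm 1 with target $\epsilon/6$, followed by the refinement round of Appendix D. With probability at least $1-\zeta$, it returns a pair with $\|\nabla\Phi(\widehat X)\|_*\le\epsilon$ and $\|\widehat Y-Y^*(\widehat X)\|_F\le\epsilon/L$ after*
$$O\!\left(\frac{K\sigma^2}{a^2}\log\frac{2L\Delta}{\epsilon^2\zeta}\right)$$
*queries, each of which has tracking error at most $4a/\mu$.*

The largest permitted $a$ attains all three bounds of Theorem 4.5 at once, up to logarithms.

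**Corollary 4.7.** *Let $\lambda\ge\lambda_0$ and let $\epsilon$ be sufficiently small. Require, with probability at least $3/4$, an $\epsilon$-stationary output and a tracking error of at most $\epsilon/L$. The optimal number of queries is*
$$\widetilde\Theta\!\left(\sqrt\lambda\,\big(r+\lambda\sqrt{r+\lambda}\big)\frac{L\Delta\sigma}{\epsilon^3}\right)$$
*if tracking is measured by the mean of the $\delta_i$. It is*
$$\widetilde\Theta\!\left(\sqrt\lambda\,\big(r+\lambda^2\big)\frac{L\Delta\sigma}{\epsilon^3}\right)$$
*if tracking is measured by their root mean square or by their maximum.*

For the last result, define the loss of a run by
$$\mathcal L=\max\Big\{\|\nabla\Phi(\widehat X)\|_*,\ L\max_i\delta_i\Big\}.$$
Let $\mathrm{err}(\mathcal A,\lambda)$ be the infimum of all $e$ such that the $N$-query algorithm $\mathcal A$ has $\Pr(\mathcal L\le e)\ge3/4$ on every instance in $\mathcal F(\lambda)$. Put $e_N=(L\Delta\sigma/N)^{1/3}$.

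**Theorem 4.8 (Price of being parameter-free).** *Let $\Lambda\ge2\lambda_0$. Let $N$ exceed a suitable polynomial in $\Lambda$, $r$, $L\Delta/\sigma^2$ and $\sigma^2/(L\Delta)$. Tuned algorithms satisfy*
$$c\le\inf_{\mathcal A}\frac{\mathrm{err}(\mathcal A,\Lambda)}{\Lambda^{5/6}e_N}\le C\sqrt r\log^2N,$$
*whereas algorithms that must serve a range of condition numbers satisfy*
$$c\,\Lambda^{1/9}\le\inf_{\mathcal A}\ \sup_{2\lambda_0\le\lambda\le\Lambda}\frac{\mathrm{err}(\mathcal A,\lambda)}{\lambda^{5/6}e_N}\le C\sqrt r\,\Lambda^{1/9}\log^2N .$$
*In both statements, the algorithm may know $L,\sigma,\Delta,r,\Lambda$ and $N$.*

**Remark 4.9.** Theorem 4.5 applies to guarantees of the form proved in [1]. Suppose a method with a constant batch size has expected average gradient at most $\epsilon$ and expected average tracking error at most $\delta$ throughout $\mathcal F(\lambda)$. Return a random iterate and apply Markov's inequality. In the range of the theorem, this gives
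$$\epsilon^2\delta\ \ge\ c\,\lambda^{3/2}\sqrt{r+\lambda}\,\sigma\Delta/N .$$
Thus stationarity at the optimal rate $N^{-1/3}$ forces a tracking error of order at least $N^{-1/3}$.

## 5 Conclusions and Limitations

Following the inner maximizer is polynomially more expensive than finding a stationary point. When it is required at every query, not knowing $\mu$ adds a further polynomial cost.

Our bounds match only for small $\epsilon$ and up to logarithms. Algorithm 1 has an inner loop, uses the warm start, and guarantees stationarity at its output rather than on average. The lower bound in Theorem 4.8 uses rare samples of large norm. It concerns the maximum tracking error, and we do not claim a parameter-free barrier for the average error.

## A Related Works

**Lower Bounds.** Our chain uses the flat gates and soft projections of [7, 8], and Appendix E uses the rare informative samples of [8]. The quadratic lift that makes the dual variable move $\sqrt\lambda$ times faster than the primal one comes from [3]. Wu et al. [5] treat randomized algorithms by coupling with an auxiliary interaction, as we do. They also identify the one-time statistical cost of a small unknown dual force. In our construction such a cost recurs in every window. Rank-dependent lower bounds for minimization appear in [9, 10].

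**Variance Reduction.** SREDA [11] combines recursive gradient estimates with an inner maximization and uses $O(\lambda^3\epsilon^{-3})$ queries. Our estimator is that of SPIDER [12], boosted by the median device of [13].

**Tracking and Adaptivity.** Lower bounds for following a drifting optimizer are known when the environment controls the drift [14, 15]. Here the algorithm controls it, and may slow down, return or jump. The ratio in Theorem 4.8 is modeled on the price of adaptivity of Carmon and Hinder [16].

## B Supporting Lemmas

In this appendix $L=\sigma=1$.

**Lemma B.1.** *The following hold for $f$, and also for $f$ plus any linear function.*

(a) $\frac\mu2\|Y-Y^*(X)\|_F^2\le\Phi(X)-f(X,Y)\le\frac\lambda2\|\nabla_Yf(X,Y)\|_F^2$.

(b) $\|\nabla\Phi(X)-\nabla_Xf(X,Y)\|_*\le\|Y-Y^*(X)\|_F\le\lambda\|\nabla_Yf(X,Y)\|_F$.

(c) $\|\nabla\Phi(X)-\nabla\Phi(X')\|_*\le2\lambda\|X-X'\|_{\rm op}$.

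(d) $\frac\mu2\|Y^*(X)-Y^*(X')\|_F^2\le\Phi(X)-\Phi(X')+\|\nabla\Phi(X')\|_*\|X-X'\|_{\rm op}+\frac12\|X-X'\|_{\rm op}^2$.

*Proof.* Part (a) follows from strong concavity. Part (b) follows from (a), smoothness, and Danskin's formula $\nabla\Phi(X)=\nabla_Xf(X,Y^*(X))$. For (c), apply (b) at $Y=Y^*(X')$, where $\|\nabla_Yf(X,Y)\|_F\le\|X-X'\|_{\rm op}$. For (d), apply (a) at the same $Y$, and bound $f(X,Y)$ from below by smoothness at $X'$. ∎

**Lemma B.2.** *Let $P_0,P_1,\dots$ be an adaptively chosen path with at most $n$ moves and length at most $\ell$.*

(a) *Using $O((n+\ell^2/a^2)\log(2/\zeta))$ queries at these points, one can estimate each $\nabla f(P_k)-\nabla f(P_0)$ when $P_k$ is chosen. With probability at least $1-\zeta$, all Frobenius errors are at most $a$.*

(b) *Using $O((1+a^{-2})\log(2/\zeta))$ queries at $P_0$, one can estimate $\nabla f(P_0)$ with the same guarantee.*

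*Proof.* Put $v=(a/24)^2$ and $\ell_k=|P_k-P_{k-1}|$. Keep $J$ running sums. At move $k$, add to each sum the average of $\nabla F(P_k;\xi)-\nabla F(P_{k-1};\xi)$ over its own $\lceil2\ell\ell_k/v\rceil$ fresh samples. The error $E_k^j$ of sum $j$ is a martingale whose $k$th increment has conditional variance at most $v\ell_k/\ell$. Hence
$$Z_k^j=\|E_k^j\|_F^2/v+1-\sum_{i\le k}\ell_i/\ell$$
is a nonnegative supermartingale starting at $1$.

The increments are conditionally independent across $j$, so $\prod_j\big((1+Z_k^j)/2\big)$ is also a nonnegative supermartingale starting at $1$. If at least half of the errors exceed $8\sqrt v$, this product is at least $4^J$. By Ville's maximal inequality, the probability that this ever happens is at most $4^{-J}$.

Report a sum that lies within $16\sqrt v$ of more than half of the sums. Outside the exceptional event, such a sum exists and has error at most $24\sqrt v=a$. Taking $J=\lceil\log_4(2/\zeta)\rceil$ proves (a). For (b), use the same argument with one batch of $\lceil2/v\rceil$ gradients per sum. ∎

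## C Proof of Theorem 4.5

### C.1 The hard instance

Rescale so that $L=\sigma=C_0$, a large absolute constant, and take $\lambda_0=C_0$. Then $\mu\le1$ and $\epsilon\le c\mu$. Set
$$\theta=600\sqrt\mu\,\epsilon,\qquad n=2\lfloor c_1\Delta/\theta\rfloor\asymp K,$$
where $c_1$ is a small absolute constant. Taking $c$ small makes $n$ large and $\theta/\mu$ small.

**Building blocks.** Fix smooth functions with the following properties.

- $\gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $\pi\ge0$ vanishes outside $(-1,1)$, and $\sum_{i\in\mathbb Z}\pi(t-i)=1$.
- $V$ takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $(-3,3)$.
- $\rho(z)=\varphi(\|z\|)z/\|z\|$, where $\varphi$ is concave, is the identity on $[0,3]$, and equals $4$ on $[5,\infty)$. Thus $\|\rho(z)\|\le\min\{4,\|z\|\}$, $\|D\rho\|\le1$ and $\|D^2\rho\|\le C$.

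Define
$$R(t)=\int_{-\infty}^t\pi\in[0,1],\qquad \omega(t)=\int_0^t\Big(\frac12-\sum_{i\le0}\pi(s-i)\Big)ds\ge-\frac12 .$$
Put $M=8(1+96\|V'\|_\infty)$, $A=1+(32+M)\|\gamma'\|_\infty$ and $\psi(z)=(A+2)(\|z\|-2)_+^2$.

**Variables.** There are a clock $t\in\mathbb R$, a vector $w\in\mathbb R^d$, and $n$ links. Link $j$ consists of vectors $q_{j1},\dots,q_{jm_j}\in\mathbb R^d$ and has a scale $\nu_j$.

- Even links are dual variables, with $m_j=\nu_j=1$.
- If $r\mu\le1$, odd links are dual variables, with $(m_j,\nu_j)=(m,\nu):=(1,1)$.
- If $r\mu>1$, odd links are primal variables, with $(m_j,\nu_j)=(m,\nu):=(r,\sqrt\mu)$.

Let $y$ collect the clock and the dual links, and let $Y$ be the column vector $(y,w)$. The matrix $X$ has $r$ rows. Each row owns a separate block of columns, and all other entries are ignored. Row $1$ stores a vector $x$ of the same size as $y$. If $r\mu>1$, row $\alpha$ also stores $\nu q_{j\alpha}$ for all odd $j$. A primal gradient therefore has orthogonal rows, and its nuclear norm is the sum of its row norms.

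**Objective.** Let $\mathcal N'$ be the law $\mathcal N(0,I_d/d)$ conditioned on having norm in $[\frac12,2]$. Draw independent vectors $u_{j\alpha},b_i\sim\mathcal N'$. Writing $\operatorname{avg}_\alpha$ for the average over $\alpha\le m_j$, define
$$s_j=\operatorname{avg}_\alpha\langle u_{j\alpha},\rho(q_{j\alpha})\rangle,\qquad \tilde s_j=\operatorname{avg}_\alpha\frac{\langle u_{j\alpha},\rho(\nu_jq_{j\alpha})\rangle}{\nu_j},\qquad \gamma_j=\gamma(s_j).$$
Set $\gamma_j=1$ for $j\le0$ and $\gamma_j=0$ for $j>n$. Note that $|s_j|\le8$, and that $\tilde s_j=s_j$ for even $j$. Let
$$\frac{H_0}{\theta}=M\omega(t)+\sum_{j=1}^n\Big[\operatorname{avg}_\alpha\psi(q_{j\alpha})-V(t-j)\gamma_{j-1}(8+\tilde s_j)-\gamma_{j+1}(8+s_j)-M\gamma_jR(t-j)\Big],$$
$$B(t)=\sum_{i=1}^n\pi(t-i)\,\theta b_i,\qquad H=H_0+\langle B(t),\rho(w)\rangle,$$
$$f=H-\mu\|y-y^\circ-x/\sqrt\mu\|^2-\mu\|w\|^2 .$$
The vector $y^\circ$ has clock coordinate $-3+M\theta/(4\mu)$ and is otherwise zero. The starting point has $t=-3$ and all other coordinates zero.

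**Samples.** A sample consists of a uniform index $\alpha\le m$ and independent vectors $\xi_j,\eta_i\sim\mathcal N'$. We obtain $F$ from $f$ by the replacements
$$\theta\tilde s_j\ \mapsto\ \nu^{-1}\langle\theta u_{j\alpha}+\nu\xi_j,\rho(\nu q_{j\alpha})\rangle\quad(j\text{ odd}),\qquad \theta b_i\ \mapsto\ \theta b_i+\eta_i .$$

### C.2 Properties of the instance

**Lemma C.1.** *The instance belongs to $\mathcal F(\lambda)$, and the smoothness and noise bounds hold for every sample.*

*Proof.* Use the norm whose square is $t^2+\|w\|^2+\sum_j\operatorname{avg}_\alpha\|q_{j\alpha}\|^2$. This square is at most $\|Y\|^2+\|X\|_{\rm op}^2/\mu$. In this norm, the first two derivatives of $s_j$ and $\tilde s_j$ are bounded by $C$, and $\operatorname{avg}_\alpha\psi(q_{j\alpha})$ has a $C$-Lipschitz gradient. Also $|\tilde s_j|\le8/\nu$.

Each summand of $H_0$ involves at most three consecutive links. At any $t$, only a bounded number of summands have nonzero derivatives in $t$. Hence $\nabla H$ is Lipschitz in this norm, with constant $C\theta/\nu\le\mu$. It follows that $f$ is $\mu$-strongly concave in $Y$ and is $C$-smooth in the sense of Assumption 4.1.

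We have $\mathbb EF=f$, since $\mathcal N'$ is symmetric. Near any point, $F-f$ has a bounded number of nonzero terms. For odd $j$, the factor $\gamma_{j-1}$ depends only on a dual link, and $\nu q_{j\alpha}$ is a stored coordinate block. Since $\theta/\nu\le1$, every factor of every term is bounded, together with its first two derivatives, in the norm $|\cdot|$. This gives the samplewise bounds once $C_0$ is large.

At the starting point, $\partial_tH=-M\theta/2$ and all other dual derivatives of $H$ vanish. The choice of $y^\circ$ therefore gives $\nabla_Yf=0$. Thus $Y_0=Y^*(X_0)$ and $\Phi(X_0)\le C\theta$.

Finally, take $y=y^\circ+x/\sqrt\mu$ and $w=0$. Since $\psi(z)-2\|z\|\ge-C$, this shows that $\Phi\ge-Cn\theta$ everywhere. The gap is at most $\Delta$ when $c_1$ is small. ∎

**Lemma C.2.** (a) *Every point satisfies $\|Y-Y^*(X)\|\ge\|2\mu w-B(t)\|/(4\mu)$.*

(b) *If $X$ is $\epsilon$-stationary, then $\langle u_{n1},\rho(x_n/\sqrt\mu)\rangle>\frac18$, where $x_n$ is the block of $x$ paired with link $n$.*

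*Proof.* (a) At the maximizer, $2\mu w^*=D\rho(w^*)B(t^*)$. Hence $\|w^*\|\le\theta/\mu\le3$, so $w^*=B(t^*)/(2\mu)$. The function $B$ is $C\theta$-Lipschitz and $\theta/\mu$ is small. Therefore
$$\|w-B(t)/(2\mu)\|\le\|w-w^*\|+|t-t^*|\le2\|Y-Y^*(X)\| .$$

(b) Evaluate everything at $(X,Y^*(X))$, and put $\Gamma_{j\alpha}=(m_j/\theta)\nabla_{q_{j\alpha}}H_0$. Dual optimality gives $\nabla_x\Phi=\nabla_yH/\sqrt\mu$. For a primal link, the corresponding block of $\nabla\Phi$ is $\theta\Gamma_{j\alpha}/(m\sqrt\mu)$. Stationarity thus implies
$$\|\nabla_yH\|\le\theta/600,\qquad \operatorname{avg}_\alpha\|\Gamma_{j\alpha}\|\le1/600\quad\text{for every }j. \tag{1}$$

Differentiation gives
$$\Gamma_{j\alpha}=\nabla\psi(q_{j\alpha})-a_jD\rho(q_{j\alpha})u_{j\alpha}-a_j'D\rho(\nu_jq_{j\alpha})u_{j\alpha},$$
where $a_j'=V(t-j)\gamma_{j-1}$ and
$$a_j=\gamma_{j+1}+\gamma'(s_j)\big[V(t-j-1)(8+\tilde s_{j+1})+(8+s_{j-1})+MR(t-j)\big].$$
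Terms in the bracket that refer to links $0$ or $n+1$ are omitted.

*Step 1: the coefficients are bounded.* For odd $j$ we have $\gamma_{j+1}\le a_j\le A$. Consequently
$$\|\Gamma_{j\alpha}\|\ge2(A+2)(\|q_{j\alpha}\|-2)_+-2(A+1). \tag{2}$$
Together with (1), this gives $\operatorname{avg}_\alpha\|q_{j\alpha}\|\le3$, so $|\tilde s_j|\le6$. Hence $|\tilde s_j|\le8$ for all $j$. It follows that $\gamma_{j+1}\le a_j\le A$ and (2) hold for even $j$ as well.

*Step 2: if $a_j+a_j'\ge\frac14$, then $\gamma_j=1$.* Fix $\alpha$, drop the subscripts, and suppose $\langle u,\rho(q)\rangle\le\frac34$. We check that $\|\Gamma\|\ge\frac1{16}$.

- If $\|q\|\ge3$, this follows from (2).
- If $\|q\|\le2$, then $\|\Gamma\|=(a+a')\|u\|\ge\frac18$.
- Otherwise, $\Gamma$ is a nonnegative multiple of $q$ minus $(a+a')u$. The angle between $u$ and $q$ has cosine at most $\frac34$, so $\|\Gamma\|\ge\frac18\cdot\frac{\sqrt7}4>\frac1{16}$.

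Since $\langle u,\rho(q)\rangle\ge-8$, every $\alpha$ satisfies $\|\Gamma\|\ge(\frac34-\langle u,\rho(q)\rangle)/144$. Averaging and using (1) gives $s_j>\frac12$.

*Step 3: the chain is complete.* Let $k\in\{0,\dots,n\}$ be the largest index with $\gamma_k\ge\frac14$, and suppose $k<n$. Step 2 and downward induction give $\gamma_j=1$ for all $j<k$. Step 2 also gives $V(t-k-1)<1$, since otherwise $\gamma_{k+1}=1$. Thus $t<k-1$ or $t>k+3$. Now
$$\frac{\partial_tH_0}{\theta}=M\Big[\frac12-\sum_{j\in\mathbb Z}\pi(t-j)\gamma_j\Big]-\sum_{j=1}^nV'(t-j)\gamma_{j-1}(8+\tilde s_j).$$
The bracket equals $-\frac12$ in the first case and exceeds $\frac14$ in the second. The last sum has absolute value at most $96\|V'\|_\infty$. Hence $|\partial_tH_0|\ge2\theta$. Since $|\langle B'(t),\rho(w^*)\rangle|\le C\theta^2/\mu\le\theta$, this contradicts (1).

Therefore $k=n$ and $s_n>\frac14$. Dual optimality and (1) give $\|q_{n1}-x_n/\sqrt\mu\|\le\theta/(1200\mu)\le\frac1{16}$. The claim follows because $\|u_{n1}\|\le2$ and $\rho$ is $1$-Lipschitz. ∎

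Put $\ell=\lfloor2^{-14}m\nu^2/\theta^2\rfloor$. Then $\ell\asymp\tau$ and $\theta^{-2}\le C\ell$. Call $[i,i+1)$ *cell $i$*, and let $N_i$ be the number of queries whose clock lies in it.

**Lemma C.3.** *Let $d\ge C\log(Nnr)$. For any algorithm, with probability at least $3/4$ over the instance and the run, both of the following hold.*

(a) *If the output is $\epsilon$-stationary, then each odd $k<n$ has $\ell$ queries with $|t-k|<3$. These sets of queries are disjoint.*

(b) *For $1\le i<n$, every query in cell $i$ has tracking error at least*
$$c\mu^{-1}\big(\theta^{-2}+N_{i-1}+N_i+N_{i+1}\big)^{-1/2}.$$

*Proof.* **An auxiliary game.** Draw all vectors from the unconditioned law $\mathcal N(0,I_d/d)$. Maintain an odd frontier $k$, initially $1$. The vectors $u_{j\alpha}$ with $j<k$ are public. At each query, the game discloses the following parts of the chosen sample:

- the index $\alpha$, and $\xi_j$ for $j<k$;
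- the vector $\theta b_i+\eta_i$ for each $i$ with $|t-i|<1$;
- the vector $\theta u_{k\alpha}+\nu\xi_k$, provided that $k<n$ and $|t-k|<3$.

In the last case, the query is *charged* to $k$. After $\ell$ charged queries, the frontier increases by two.

The game answers with the value and gradient of $F$, with $\gamma_j$ replaced by zero for all $j\ge k$. The formula for $H_0$ shows that the disclosed data determine this answer.

Given the history, the hidden vectors are independent Gaussians with isotropic covariances. A previously disclosed observation adds no information when it is repeated. After $l$ distinct observations, $\theta b_i$ has conditional covariance $(\theta^{-2}+l)^{-1}I_d/d$. Each hidden $u_{j\alpha}$ has conditional covariance at most $I_d/d$, and its conditional mean is zero if $j>k$.

**Hidden gates stay closed.** The successive new observations of $u_{k\alpha}$ can be generated in advance. Its conditional mean after the first $l$ of them has law $\mathcal N(0,v_lI_d/d)$, where $v_l\le l\theta^2/\nu^2$. Except with probability $Nnr\,e^{-cd}$, all such means have norm at most $2\sqrt l\,\theta/\nu$.

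Link $k$ receives at most $\ell$ observations in total. By Cauchy–Schwarz, the conditional mean of $s_k$ is then at most $8(\theta/\nu)\sqrt{\ell/m}\le\frac1{16}$.

For $j\ge k$, the deviation of $s_j$ from its conditional mean is Gaussian with variance at most $16/d$. Except with probability $CNnr\,e^{-cd}$, we therefore have $s_j\le\frac18$ for all $j\ge k$ at every query. In the same way, if link $n$ is still hidden at the end, then $\langle u_{n1},\rho(\widehat x_n/\sqrt\mu)\rangle\le\frac18$.

**The force $B$ is unpredictable.** At a query in cell $i$, the vector $B(t)$ is a convex combination of $\theta b_i$ and $\theta b_{i+1}$. These are observed only from cells $i-1$, $i$ and $i+1$. Its conditional covariance is therefore $vI_d/d$, with
$$v\ge\tfrac12\big(\theta^{-2}+N_{i-1}+N_i+N_{i+1}\big)^{-1}.$$
Such a Gaussian lies in a prescribed ball of radius $\sqrt v/2$ with probability at most $e^{-cd}$. Except with probability $Ne^{-cd}$, all these queries have $\|2\mu w-B(t)\|\ge\sqrt v/2$.

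**Coupling.** Except with probability $CNnr\,e^{-cd}$, all hidden vectors and all vectors in the first $N$ samples have norm in $[\frac12,2]$. We can then couple them with those of the true instance. On the events above, the gates that the game sets to zero vanish near every query, so the two transcripts coincide. The total exceptional probability is at most $1/4$ by the choice of $d$.

Lemma C.2(a) now gives (b). By Lemma C.2(b), a stationary output requires link $n$ to have been disclosed, which gives (a). ∎

### C.3 Completion of the proof

With probability at least $1/2$, the output is stationary and the conclusions of Lemma C.3 hold. Fix an instance for which this remains true, and work on that event. Part (a) gives $N\ge n\ell/2\ge cK\tau$.

Call cell $i$ *heavy* if $N_i\ge\ell/6$. Each window $(k-3,k+3)$ meets a heavy cell, so at least $cn$ heavy cells lie in $[n/3,2n/3]$. Starting from such a cell, move to a neighbor with more than twice as many queries, for as long as this is possible. The walk ends at a heavy cell $i$ with $N_{i\pm1}\le2N_i$. Call these endpoints *peaks*.

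Put $\chi_i=6N_i/\ell\ge1$. A walk ending at $i$ has at most $\log_2\chi_i$ moves. Since $N\le e^{cK}$, every peak lies in $[1,n)$. Also, peak $i$ is reached from at most $1+2\log_2\chi_i$ starting cells. Therefore
$$\sum_{\text{peaks }i}(1+2\log_2\chi_i)\ge cn .$$

By Lemma C.3(b), each of the $N_i$ queries in a peak has tracking error at least $c/(\mu\sqrt{N_i})$. We have both $1+2\log_2\chi_i\le C\sqrt{\chi_i}$ and $1+2\log_2\chi_i\le C\log N$. Hence
$$\sum_j\delta_j\ge\frac c\mu\sum_{\text{peaks }i}\sqrt{N_i}\ge\frac{cn\sqrt\ell}{\mu},\qquad \sum_j\delta_j^2\ge\frac{c\,\#\{\text{peaks}\}}{\mu^2}\ge\frac{cn}{\mu^2\log N}.$$
In the original units these bounds are $cK\sqrt\tau\,\sigma/\mu$ and $cK\sigma^2/(\mu^2\log N)$, as claimed. ∎

## D Proof of Theorem 4.6

Take $L=\sigma=1$. We implement the estimates of Algorithm 1 as follows.

For Step 1, split the path formed by the rounds' starting points into segments of length at most $1$. A new segment begins at the next point whenever the next move would exceed this length. Use Lemma B.2(b) at the start of a segment and Lemma B.2(a) along it, each with accuracy $a/2$. A path of length $\ell$ needs at most $1+\ell$ segments.

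For Step 2, use Lemma B.2(a) with accuracy $h$, allowing $n'=\lceil C\Lambda^3\epsilon/a\rceil$ moves of length $h$. Stop if this allowance is exceeded. Each use of Lemma B.2 has failure probability $\zeta'$.

**Lemma D.1.** *Suppose all estimates meet their accuracies.*

(a) *The allowance $n'$ is never exceeded, and every query has tracking error at most $4\lambda a$. A returned point satisfies*
$$\|\nabla_Xf\|_*\le\epsilon+2\sqrt r\,a,\qquad\|\nabla_Yf\|_F\le2a,\qquad\|\nabla\Phi\|_*\le\epsilon+2(\sqrt r+\lambda)a.$$

(b) *If $40a\sqrt{r+\lambda}\le\epsilon\le\sqrt\Delta$, the algorithm returns within $5\Delta/\epsilon^2$ rounds. Its number of queries is at most*
$$C\big(1+\sqrt\lambda\,\Delta/\epsilon+\Lambda^6\Delta\big)\,a^{-2}\log(2/\zeta').$$

*Proof.* Fix a round starting at $P$. Put $e=g-\nabla f(P)$ and $\tilde f=f+\langle e,\cdot\rangle$. Let $\tilde\Phi$ and $\tilde Y^*$ be the primal function and maximizer of $\tilde f$. Throughout the round, $(G_X,G_Y)$ is within $h$ of $\nabla\tilde f$.

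(a) We show inductively that every round starts with $\|\nabla_Yf(P)\|_F\le2a$. This holds at the initial point.

The first ascent loop starts with $\|\nabla_Y\tilde f\|_F\le3a$. Every ascent move increases $\tilde f$ by at least $2h^2-h^2/2\ge h^2$. A loop ends with $\|\nabla_Y\tilde f\|_F\le4h$, and hence with $\|\nabla_Yf\|_F\le2a$. After a primal move, the next loop starts with $\|\nabla_Y\tilde f\|_F\le5h$.

By Lemma B.1(a), the gap $\tilde\Phi-\tilde f$ never exceeds $\frac92\lambda a^2$. The first loop has $O(\Lambda^3)$ moves, and each later loop has $O(\Lambda)$ moves. Since $S=O(\Lambda\epsilon/a)$, the allowance suffices.

The gap bound gives $\|Y-\tilde Y^*(X)\|_F\le3\lambda a$, and Lemma B.1(b) gives $\|\tilde Y^*(X)-Y^*(X)\|_F\le\lambda a$. This proves the tracking bound. The bounds at a returned point follow from the stopping test and Lemma B.1(b).

(b) Consider a round that does not return. Let its primal points be $X^0,\dots,X^S$, and let it end at $P'=(X^S,Y')$. Before each primal move,
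$$\|G_X-\nabla\tilde\Phi(X)\|_*\le(\sqrt r+4\lambda)h\le\epsilon/8. \tag{3}$$
By Lemma B.1(c), the move lowers $\tilde\Phi$ by at least
$$h\big(\|G_X\|_*-\epsilon/8-\lambda h\big)\ge\tfrac34h\|G_X\|_* .$$

Let $D=\tilde\Phi(X^0)-\tilde\Phi(X^S)$. Let $G_{\min}>\epsilon$ be the least value of $\|G_X\|_*$ at these moves, attained at $\bar X$. Since $\epsilon\le Sh\le2\epsilon$,
$$D\ge\tfrac34Sh\,G_{\min}\ge\tfrac34\epsilon^2. \tag{4}$$
Apply Lemma B.1(d) with $X'=\bar X$. For every $i$, (3) and (4) give
$$\frac\mu2\|\tilde Y^*(X^i)-\tilde Y^*(\bar X)\|_F^2\le D+\frac98G_{\min}Sh+2\epsilon^2\le6D .$$
The net dual displacement in the round is therefore at most $2\sqrt{12\lambda D}+4\lambda a\le8\sqrt{\lambda D}$. Removing the tilt yields
$$f(P)-f(P')\ge D-\tfrac92\lambda a^2-2\sqrt r\,a\epsilon-8a\sqrt{\lambda D}\ge D/2 .$$

At the end of any round, $f\ge\inf\Phi-2\lambda a^2$. Summing over completed rounds gives $\sum D\le3\Delta$. By (4), at most $4\Delta/\epsilon^2$ rounds are completed. The path of starting points has length at most
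$$\sum\big(2\epsilon+8\sqrt{\lambda D}\big)\le C\sqrt\lambda\,\Delta/\epsilon .$$
Up to the factor $\log(2/\zeta')$, Step 1 costs $O\big((1+\sqrt\lambda\Delta/\epsilon)a^{-2}+\Delta/\epsilon^2\big)$ queries. Step 2 costs $O(n'^2)=O(\Lambda^6\epsilon^2/a^2)$ queries per round. Adding these proves (b). ∎

**The refinement round.** Take $\Lambda=\lambda$, and let $\epsilon$ denote the target of Algorithm 1 for now. From the returned point $(\bar X,\bar Y)$, run one more round with two changes. Obtain $g$ afresh, with accuracy $a_2=\min\{a,\epsilon/(\lambda+\sqrt r)\}$, and use $4\epsilon$ in the stopping test. The fresh estimate costs $O(\lambda a^{-2}\log(2/\zeta'))$ queries. The tracking bound of Lemma D.1(a) still holds.

This round must return. Otherwise (4) would give $D\ge3\epsilon Sh$. But $\tilde\Phi(X^S)\ge\tilde f(X^S,\bar Y)$ and $\|\nabla_X\tilde f(\bar X,\bar Y)\|_*\le1.1\epsilon$, so
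$$D\le\tfrac92\lambda a^2+1.1\,\epsilon Sh+\tfrac12(Sh)^2<3\epsilon Sh .$$

At the returned point, (3) and Lemma B.1(b) give
$$\|\nabla\Phi\|_*\le4\epsilon+\epsilon/8+(\sqrt r+\lambda)a_2\le6\epsilon .$$
Its tracking error is at most $\lambda(4h+a_2)\le2\epsilon$.

Now replace $\epsilon$ by $\epsilon/6$, take $\zeta'=c\zeta\epsilon^2/\Delta$, and apply a union bound over the estimators. The hypothesis on $\epsilon$ gives $\lambda+\lambda^6\Delta\le2K$, which proves the theorem. ∎

**Proof of Corollary 4.7.** For small $\epsilon$, a budget $N>e^{cK}$ already exceeds the stated bounds. Otherwise, the event in Theorem 4.5 intersects the algorithm's success event. Comparing the two cumulative bounds with $N\epsilon/L$ and $N\epsilon^2/L^2$, and using $N\ge cK\tau$, gives the lower bounds.

For the maximum and the root mean square, apply Theorem 4.6 with $a=\min\{\epsilon/(240\sqrt{r+\lambda}),\epsilon/(4\lambda)\}$. For the mean, apply it with accuracy $\epsilon/2$ and the largest permitted $a$. Then query the returned pair until the total number of queries is $2L/\epsilon$ times the bound on the first phase's cumulative error. ∎

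## E Proof of Theorem 4.8

**Lemma E.1.** *Let $\lambda_0\le\lambda\le\Lambda/2$ and $\epsilon\le c\min\{\sigma/\Lambda,L\Delta/\sigma\}$. If $\mathrm{err}(\mathcal A,\lambda)<\epsilon$, then*
$$\mathrm{err}(\mathcal A,\Lambda)^2\ge c\,\Lambda^2\sqrt\lambda\,e_N^3/\epsilon .$$

*Proof.* **The base instance.** Use the units and the random instance of Appendix C. Add a dual block $v\in\mathbb R^{d'}$ with the term $-\mu\|v\|^2$. By Lemma C.3, there is an event of probability at least $1/2$ on which $\mathcal L\le\epsilon$ and every odd $k<n$ has a query with $|t-k|<3$. On this event, all queries have $\|v\|\le1$. The lemma also gives $N\ge n\ell/2$.

**The perturbed instance.** Put
$$\mu'=L/\Lambda\le\mu/2,\qquad\beta^2=\frac n{320N},\qquad s_0=\frac\beta{4\mu}.$$
Since $\beta\le\ell^{-1/2}\le C\epsilon$, the ratio $\beta/\mu'$ is small.

Choose a uniform odd index $I\in[3,n-1]$ and an independent uniform unit vector $u\in\mathbb R^{d'}$. Fix a smooth function $W$ that equals $1$ on $[-4,4]$ and vanishes outside $(-5,5)$. Add to $f$ the two terms
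$$(\mu-\mu')\big(\langle u,v\rangle-s_0\big)_+^2+\beta\,W(t-I)\langle u,\rho(v)\rangle .$$
In a sample, multiply the second term by $\chi/\beta^2$, where $\chi$ is an independent Bernoulli variable with mean $\beta^2$.

The variance and mean-square smoothness increase by absolute constants, which we absorb into $C_0$. After adding the first term, the objective is $2\mu'$-strongly concave. The second term has Hessian norm at most $C\beta\le\mu'$. Both terms vanish near the starting point and whenever $v=0$, so Assumption 4.4 is preserved. The perturbed instance therefore belongs to $\mathcal F(\Lambda)$.

**The two runs usually agree.** The base run is independent of $I$, $u$ and the variables $\chi$. Each query has $|t-k|<5$ for at most five odd $k$. Hence the expected number of queries with $|t-I|<5$ is at most $20N/n$.The probability that one of these queries uses a sample with $\chi=1$ is at most $20N\beta^2/n=1/16$. For $d'\ge16N/s_0^2$, Chebyshev's inequality bounds by $1/16$ the probability that some query has both $\|v\|\le1$ and $\langle u,v\rangle\ge s_0$.

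Thus, with probability at least $3/8$, the two runs coincide and contain a query with $|t-I|<3$ and $\langle u,v\rangle<s_0$.

**That query is far from the maximizer.** Let $t^*,v^*$ be the coordinates of the inner maximizer of the perturbed instance at this query. If $|t^*-I|>4$, then $|t-t^*|\ge1\ge\beta/(4\mu')$. Otherwise $W(t^*-I)=1$, and the optimality equation in $v$ has the solution
$$v^*=\Big(s_0+\frac{\beta}{4\mu'}\Big)u,$$
which lies in the region where $\rho$ is the identity. In both cases the tracking error is at least $\beta/(4\mu')$.

Some fixed instance in $\mathcal F(\Lambda)$ therefore has $\mathcal L\ge\Lambda\beta/4$ with probability at least $3/8$. In the original units, this says $\mathrm{err}(\mathcal A,\Lambda)^2\ge c\Lambda^2\sigma^2K/N$, which is the claim. ∎

**Lower bounds.** For the tuned bound, apply Lemma E.1 with $\lambda=\Lambda/2$ and $\epsilon=\Lambda^{5/6}e_N$. If its hypothesis on $\mathrm{err}$ fails, use $\mathcal F(\Lambda/2)\subseteq\mathcal F(\Lambda)$. In either case, $\mathrm{err}(\mathcal A,\Lambda)\ge c\Lambda^{5/6}e_N$.

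For the parameter-free bound, take $\lambda=\lambda_0$ and $\epsilon=\Lambda^{1/9}e_N$. Then either $\mathrm{err}(\mathcal A,2\lambda_0)\ge\Lambda^{1/9}e_N$, or
$$\mathrm{err}(\mathcal A,\Lambda)\ge c\Lambda^{17/18}e_N=c\,\Lambda^{1/9}\cdot\Lambda^{5/6}e_N .$$
The assumption on $N$ ensures that both choices of $\epsilon$ are admissible.

**Upper bounds.** Take $L=\sigma=1$ and $a=\alpha e_N$, where $\Lambda^{-1}\le\alpha\le1$. Run Algorithm 1 from $(X_0,Y_0)$ once for each target $\epsilon=2^ja\le\sqrt\Delta$, $j\ge0$. There are $O(\log N)$ runs. Give each an equal share of the budget, and take $\zeta'=c/N$. Return the output of the run with the smallest target among those that finished. This procedure uses $\Lambda$ but not $\lambda$.

With probability at least $3/4$, all estimates are accurate. On an instance in $\mathcal F(\lambda)$, every tracking error is then at most $4\lambda a$. The term $(1+\Lambda^6\Delta)a^{-2}$ in Lemma D.1(b) grows as $N^{2/3}$, so it is negligible for $N$ as in the theorem. Hence a run finishes whenever its target is at least
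$$\epsilon_*=\max\Big\{40a\sqrt{r+\lambda},\ \frac{C\sqrt\lambda\,\Delta\log^2N}{Na^2}\Big\},$$
and some target lies in $[\epsilon_*,2\epsilon_*]$. Lemma D.1(a) now gives, simultaneously for all $\lambda\le\Lambda$,
$$\frac{\mathrm{err}(\mathcal A,\lambda)}{\lambda^{5/6}e_N}\le C\sqrt r\log^2N\,\big(\lambda^{1/6}\alpha+\lambda^{-1/3}\alpha^{-2}\big).$$
The choice $\alpha=\Lambda^{-1/6}$ gives the tuned bound at $\lambda=\Lambda$. The choice $\alpha=\Lambda^{-1/18}$ makes both terms in parentheses at most $\Lambda^{1/9}$ over the whole range. ∎
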